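# Sharp Asymptotics for the Dimension of Convex Surrogates in Classification with an Unknown Smooth Link

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many parameters a convex surrogate needs in a binary single-index model whose link is unknown. The number of covariates is fixed, and their density is given and satisfies mild bounds. Near the decision boundary, the link has Hölder smoothness $s>1$ and slope bounded away from zero. We show that the smallest dimension of a convex loss whose population minimizers all yield excess misclassification rate at most $\epsilon$ is $\{1+o(1)\}\log\log(1/\epsilon)/\log\kappa_s$, with $\kappa_s$ explicit. It is the golden ratio for $s=2$, the tribonacci constant for $s=3$, and $(1+\sqrt{1+2s})/2$ for $s\ge4$. The lower bound allows any convex loss and any map from parameters to rules. For $s\le3$, the matching construction does not use the covariate density.

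*Key words and phrases:* Binary classification, convex surrogate, prediction dimension, root finding, single-index model.

## 1 Introduction

Classification rules are often fitted by minimizing a convex loss in place of the 0-1 loss. Let $Y\in\{1,-1\}$ be a class label and $X=(1,Z^T)^T$ a $p$-dimensional covariate vector. The excess risk of a rule $T$ is its misclassification rate $P(Y\ne T(X))$ minus the smallest possible rate. We work with the model
$$P(Y=1|X)=g(\gamma_0^TZ-t_0),\tag{1}$$
where $g$ is a distribution function with $g(0)=1/2$. The optimal rule is $\mathrm{sign}(\gamma_0^TZ-t_0)$.

For a known symmetric link, Xiong, Shao and Wang (2019) constructed convex surrogates in $p$ parameters that are valid, meaning that minimizing the population surrogate risk gives the optimal rule. For an unknown link with a bounded third derivative, they proposed a kernel weighted estimating equation and reported an excess risk of order $n^{-4/5}$. That equation is not a convex problem, and they regarded this as the cost of not knowing $g$. Other justifications of convex losses under an unknown link restrict the covariates, typically through a linearity condition (Li and Duan, 1989; Liu et al., 2026).

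The purpose of this paper is to determine how far validity extends to unknown links. Convexity can be kept at any tolerance $\epsilon>0$ if the loss carries auxiliary parameters, and we find their minimal number, including the leading constant. For a link with a bounded third derivative and slope bounded away from zero, it is $\{1.641\ldots+o(1)\}\log\log(1/\epsilon)$. Like validity itself, our results concern the population risk.

The closest earlier work is on the prediction dimension of consistent surrogates. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) showed that the distributions sharing a minimizer of an $N$-dimensional convex loss contain a flat of codimension at most $N$. We use this idea. It does not suffice here, because $p$ local moment conditions at a boundary point already fix the boundary to any prescribed accuracy. Chornomaz, Moran and Waknine (2024) bounded the dimension of convex reductions through the VC dimension, and Zhang (2026) compared exact and approximate surrogates for the Jaccard loss. None of these results determines the growth of the dimension as $\epsilon\to0$ in model (1).

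Our constants are related to those of root finding. The golden ratio and the tribonacci constant are the orders of the secant method and of Muller's method (Traub, 1964). Iterations based on function values have order at most 2 (Brent, Winograd and Wolfe, 1973). We find that the order per parameter of a convex surrogate exceeds 2 exactly when $s>4$.

Section 2 states the result. Section 3 constructs the surrogate, and Section 4 proves the lower bound. Three lemmas are proved in the Supplementary Material at the end.

## 2 Approximately Valid Convex Surrogates

### 2.1 The model and validity

Fix $p\ge2$, $s>1$ and $A\ge16$, and put $q=\lceil s\rceil-1$. Let $\|v\|_s$ be the largest of the supremum norms of $v,v',\ldots,v^{(q)}$ and the Hölder constant of order $s-q$ of $v^{(q)}$. We assume the following.

**(C1)** $Z$ has a density $f\le A$, with $f\ge1/A$ on the unit ball, and $E|Z|\le A$.

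**(C2)** Model (1) holds with $|\gamma_0|=1$ and $|t_0|\le1/4$. On $[-2,2]$, $g'\ge1/A$ and $\|g\|_s\le A$.

For a given $f$ satisfying (C1), let $\mathcal P$ be the family of distributions satisfying (C2).

A *convex surrogate of dimension $N$* consists of a convex set $\Theta\subset\mathbb R^N$, a loss $\varphi(\theta;X,Y)$ that is convex in $\theta\in\Theta$ and integrable under $\mathcal P$, and a rule $T_\theta$ for each $\theta$. It is *$\epsilon$-valid* if, for every distribution in $\mathcal P$, the risk $E\varphi(\theta;X,Y)$ attains its minimum and every minimizer $\theta$ gives a rule $T_\theta$ with excess risk at most $\epsilon$. The surrogate may depend on $\epsilon$, and the map $\theta\mapsto T_\theta$ is arbitrary. Let $N(\epsilon)$ be the smallest dimension of an $\epsilon$-valid convex surrogate.

### 2.2 The smallest dimension

Let $\kappa_s>1$ solve
$$\kappa-1=\max\left\{\sum_{l=1}^{q-1}\kappa^{-l}+(s-q)\kappa^{-q},\ \ \max_{1\le d\le q}\frac sd\sum_{l=1}^{d-1}\kappa^{-l}\right\}.\tag{2}$$
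The solution is unique because the left side increases in $\kappa$ and the right side decreases.

**Theorem 1.** *Under (C1)–(C2),*
$$\lim_{\epsilon\to0}\frac{N(\epsilon)}{\log\log(1/\epsilon)}=\frac1{\log\kappa_s}.$$
*The lower bound holds even if $\gamma_0$ is known. The upper bound is attained with linear rules $T_\theta$ and, when $s\le3$, by surrogates that do not depend on $f$.*

Equation (2) has four regimes.

| Smoothness | Equation for $\kappa_s$ | Value |
|---|---|---|
| $1<s\le2$ | $\kappa^2=\kappa+s-1$ | $\kappa_2=1.618\ldots$ |
| $2\le s\le3$ | $\kappa^3=\kappa^2+\kappa+s-2$ | $\kappa_3=1.839\ldots$ |
| $3\le s\le4$ | $\kappa^3=\kappa^2+s(\kappa+1)/3$ | $\kappa_4=2$ |
| $s\ge4$ | $\kappa^2=\kappa+s/2$ | $\kappa_{12}=3$ |

To verify the table, note that for $2<s\le3$ the first term in (2) dominates when $\kappa\le2$. For $s>3$ and $\kappa\ge3/2$, we have $\kappa^{-l}\le(\kappa^{-1}+\kappa^{-2})/3$ for $l\ge3$, so only $d=2$ and $d=3$ matter. The former gives the larger term exactly when $\kappa>2$.

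## 3 Construction of a Surrogate

Put $\eta(x)=2g(x-t_0)-1$. Then $E(Y|Z)=\eta(\gamma_0^TZ)$, $\eta(t_0)=0$, and $2/A\le\eta'\le2A$ on $[-1,1]$. We first locate $t_0$ through a sequence of monotone scalar equations, and then merge them into one convex loss.

### 3.1 A sequence of monotone equations

Fix $1<\kappa<\kappa_s$ and put $e_j=\exp(-c_0\kappa^j)$, where $c_0$ is a large constant. Constants in $O(\cdot)$ do not depend on $j$ or $c_0$.

Some term on the right of (2) exceeds $\kappa-1$. If the first term does, as is always the case for $s\le3$, set $r=q+1$ and $K=0$. Otherwise, let $r\ge2$ be an index $d$ whose term does. In that case let $K$ be a smooth kernel supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,q$. Write $K_h(x)=K(x/h)/h$.

We construct estimates $t_j$ with $|t_j-t_0|\le e_j$, nodes $x_j=t_j+4e_j$, numbers $y_j$ and functions $b_j$ such that
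$$y_j=\eta(x_j)+\int b_j\eta.\tag{3}$$

To start, iterate $t\mapsto t-\eta(t)/(2A)$, truncated to $[-1/4,1/4]$. This is a contraction, so a number of evaluations independent of $\epsilon$ gives a point within $e_r$ of $t_0$. Let $t_1,\ldots,t_r$ all equal this point. For $j<r$, put $y_j=\eta(x_j)$ and $b_j=0$. Then
$$1/A\le y_j/(x_j-t_{j+1})\le3A,\qquad j<r.\tag{4}$$

At step $j\ge r$ we use the nodes $x_i$, $j-r<i\le j$. Let $\omega(t)=\prod_i(t-x_i)$, let $\ell_i$ be the Lagrange basis polynomials, and let $v[t]$ be the divided difference of a function $v$ at $t$ and these $r$ nodes. For a small fixed $\alpha>0$, put
$$\Pi_j=e_{j-1}\cdots e_{j-r+1},\qquad h=\Pi_j^{(1-\alpha)/r},\qquad\bar\eta=K_h*\eta,$$
$$\eta_j(t)=\sum_i\ell_i(t)\eta(x_i)+\omega(t)\bar\eta[t],\qquad t_j-2e_j\le t\le x_j.$$
Then $\eta(t)-\eta_j(t)=\omega(t)(\eta-\bar\eta)[t]$ and $\omega(t)=O(e_j\Pi_j)$.

If $K\ne0$, the divided difference is $O(h^{s-r})$. If $K=0$, it is a difference of two divided differences of order $q$, divided by $x_{j-q}-t\asymp e_{j-q}$, and so it is $O(e_{j-q}^{s-q-1})$. By the choice of $r$, in both cases $|\eta-\eta_j|=O(e_{j+1}^{1+c})$ for some $c>0$. Hence $\eta_j$ has a zero $t_{j+1}\in[t_j-2e_j,t_j+2e_j]$, and $|t_{j+1}-t_0|\le e_{j+1}$.

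Let $w_i=\ell_i/\ell_j$. Substituting (3) at the earlier nodes gives
$$\frac{\eta_j(t)}{\ell_j(t)}=\eta(x_j)+a_j(t)+\int B_j(t,x)\eta(x)\,dx,\tag{5}$$
where
$$a_j(t)=\sum_{i<j}w_i(t)y_i,\qquad B_j(t,x)=\omega'(x_j)(t-x_j)K_h(\cdot-x)[t]-\sum_{i<j}w_i(t)b_i(x).$$
Thus (3) holds with $y_j=-a_j(t_{j+1})$ and $b_j=B_j(t_{j+1},\cdot)$.

Convexity will come from the bounds
$$\frac1{2A}\le a_j'(t)\le4A,\qquad\int|\partial_tB_j(t,x)|\,dx\le\frac1{4A}.\tag{6}$$
We prove them for any starting values satisfying (4) and any choices $t_{i+1}\in[t_i-2e_i,t_i+2e_i]$, whether or not these solve the equations.

Put $\delta_j=e_{j-1}/e_{j-2}$. We have
$$w_i(t)=\frac{\omega'(x_j)}{\omega'(x_i)}\cdot\frac{t-x_j}{t-x_i}.$$
The first factor is $-1+O(\delta_j)$ for $i=j-1$, and $O(\delta_j)$ for $i<j-1$. Therefore
$$(x_i-t_{i+1})w_i'(t)=1\{i=j-1\}+O(\delta_j).$$
For $i\ge r$, both $a_i$ and $B_i$ vanish at $t=x_i$. Hence $y_i/(x_i-t_{i+1})$ is an average of $a_i'$, and $-b_i/(x_i-t_{i+1})$ is an average of $\partial_tB_i$. The $t$-derivative of the kernel term in $B_j$ has $L_1$ norm $O(\Pi_jh^{-r})=O(\Pi_j^\alpha)$.

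So step $j$ worsens the bounds on the two quantities in (6) by $O(\delta_j+\Pi_j^\alpha)$. The sum of these errors is arbitrarily small for large $c_0$. Now (6) follows by induction from (4) and $b_1=\cdots=b_{r-1}=0$.

### 3.2 One convex loss

We realize each step as the minimization of an expected loss. Let $\delta>0$ be small.

First minimize $E[1\{|Z|\le\delta\}(Y-a-b^TZ)^2]$ over $(a,b)\in[-3A,3A]^p$. By Taylor's theorem and (C1), $b=\eta'(0)\gamma_0+o(1)$ as $\delta\to0$. Thus $\gamma=b/\max(|b|,1/A)$ tends to $\gamma_0$, uniformly over the model.

Let $k_\delta$ be a smooth probability density supported on the ball of radius $\delta$. Each initial evaluation of $\eta$ at a point $x$ uses one parameter $y$ and the loss $k_\delta(Z-x\gamma)(Y-y)^2$. The parameter ranges over $[-1,1]$ in the contraction, and over the interval specified by (4) for $y_1,\ldots,y_{r-1}$.

For step $j\ge r$, put $k(Z)=k_\delta(Z-x_j\gamma)$, $\bar k=Ek(Z)$, and $\dot B_u=\partial_uB_j(u,\cdot)$. For a function $b$ supported on $[-1/2,1/2]$, define
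$$b^\sharp(z)=f(z)^{-1}\int b(x)k_\delta(z-x\gamma)\,dx,$$
with value zero outside the unit ball. Then $Eb^\sharp(Z)=\int b$ and $E\{Yb^\sharp(Z)\}=\int b\eta+o(1)$. Take the loss $\int_{x_j}^t\psi_j(u)\,du$, where
$$\psi_j(t)=k(Z)\Big\{Y+a_j(t)-\int_{x_j}^t\|\dot B_u\|_{L_1}du\Big\}+\bar k\int_{x_j}^t\big\{Y\dot B_u^\sharp(Z)+|\dot B_u|^\sharp(Z)\big\}du,$$
and parametrize $t=t_j+2e_j\theta_j$ with $\theta_j\in[-1,1]$.

By (6), $\psi_j$ is nondecreasing for every observation, and the slope of $E\psi_j$ is at least $1/(4A^2)$. Moreover, $E\psi_j/\bar k$ equals the right side of (5) up to $o(1)$. For any fixed number of steps, the successive minimizers therefore converge to the values in Section 3.1 as $\delta\to0$, uniformly over the model. When $s\le3$ we have $B_j=0$, and none of the losses involves $f$.

**Lemma 1.** *Let $\theta=(\theta_0,\ldots,\theta_m)$ range over a product of compact boxes. Let each $\varphi_j(\theta_0,\ldots,\theta_j;X,Y)$ be convex in $\theta_j$, and bounded and Lipschitz in $\theta$ uniformly in $(X,Y)$. Suppose that $E\varphi_j$ is strongly convex in $\theta_j$, uniformly over the earlier blocks and over a family of distributions. Let $\theta^*$ result from minimizing $E\varphi_0,\ldots,E\varphi_m$ in turn. For every $\zeta>0$ there is a smooth, jointly convex loss whose risk minimizers are within $\zeta$ of $\theta^*$ for every distribution in the family.*

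Apply Lemma 1 to the losses that produce $\gamma$ and $t_j$, and use the rule $\mathrm{sign}(\gamma^TZ-t_j)$. Since $|2g(x)-1|\le2A|x|$, its excess risk is at most
$$2A(|t_j-t_0|+A|\gamma-\gamma_0|).$$
This is at most $\epsilon$ if $e_j\le\epsilon/(4A)$ and $\delta,\zeta$ are small enough. The number of parameters is $\log\log(1/\epsilon)/\log\kappa+O(1)$. Letting $\kappa\uparrow\kappa_s$ proves the upper bound.

## 4 The Lower Bound

### 4.1 From a surrogate to linear functionals

Let $L=\lfloor\frac12\log(1/\epsilon)\rfloor$, and let $I_0$ be the half-open interval of length $L^{-3}$ centered at 0. A *cell* is an interval obtained from $I_0$ by at most $L$ bisections. A cell $I$ has center $c_I$ and length $|I|$.

Fix a smooth $\chi$ that equals 1 on $[-1/2,1/2]$ and is supported on $[-1,1]$. Put $\chi_I(x)=\chi((x-c_I)/|I|)$. Let $\mathcal E$ be the finite-dimensional space spanned by $\chi$ and all $P\chi_I$, where $P$ is a polynomial of degree at most $L$. Constants $C$ do not depend on $\epsilon$.

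**Lemma 2.** *Suppose that $\epsilon$ is small and that a convex surrogate of dimension $N$ is $\epsilon$-valid for one fixed $\gamma_0$. Then there are linear functionals $m_I$ on $\mathcal E$, indexed by the cells, with the following properties. Write*
$$|v|_I^2=\sum_{J\supseteq I}m_J(v)^2/|J|^2.$$

*(a) $m_I(\chi)=1$, and $|m_I(v)-v(t)|\le CL|I|\,\|v\|_s$ for all $t\in I$.*

*(b) For each $I$, every $(N+1)$-dimensional subspace of $\mathcal E$ contains some $v\ne0$ with $|v|_I\le CL^2(N+1)\|v\|_\infty$.*

The next lemma says that, at most points, no member of a fixed $(d+1)$-dimensional polynomial space nearly vanishes to order $d+1$.

**Lemma 3.** *Let $V$ be a $(d+1)$-dimensional space of polynomials of degree at most $D$, where $d\le q$ and $D\ge1$. Let $0<\zeta<1$. For $t\in[0,1]$ outside a set of measure at most $\zeta$, every $P\in V$ satisfies*
$$\sup_{[0,1]}|P|\le(CD/\zeta)^{CD}\max_{l\le d}|P^{(l)}(t)|.$$

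### 4.2 Counting dimensions

Fix $\kappa>\kappa_s$ and $0<\alpha<1/2$, and now put $e_j=\exp(-L^{2\alpha}\kappa^j)$. Let $k$ be the largest integer with $e_k\ge e^{-L/4}$, so that
$$k\sim(1-2\alpha)\log\log(1/\epsilon)/\log\kappa.$$
It suffices to show that $N\ge k$ for small $\epsilon$. Note that the smallest cells have length at most $e_k^2$.

Write $a\lesssim b$ if $a\le\exp\{(\log L)^C\}b$, with $C$ independent of all indices. Such factors are negligible against $\Omega=\exp(L^\alpha)$. For $1\le j\le k$, define
$$\tau_j=\Omega^{2(j-k)-1},\qquad M_j=e_{j-1}/e_j,\qquad\|v\|_{(j)}=\max(\|v\|_\infty/\tau_j,\ \|v\|_s/M_j).$$
Both $\tau_j$ and $M_j$ grow by a factor of at least $\Omega^2$ at each step.

Let $G_I$ denote the square root of a Gram determinant for $|\cdot|_I$. Call a cell $I$ *$j$-rich* if there are $v_1=\chi$ and $v_2,\ldots,v_j\in\mathcal E$, with $\|v_i\|_s\le1$ for $i\ge2$, such that
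$$\|v\|_{(j)}\le|v|_I\quad\text{for all }v\in\mathrm{span}(v_1,\ldots,v_j),\tag{7}$$
$$G_I(v_1,\ldots,v_j)\ge e_j/|I|^2.\tag{8}$$
Fix one such system for each rich pair $(I,j)$.

If a $k$-rich cell exists, (7) gives $|v|_I\ge\Omega\|v\|_\infty$ on a $k$-dimensional space, and Lemma 2(b) forces $N\ge k$. We find such a cell by induction on $j$.

**Step 1: a generic point.** We shall attach polynomial spaces to cells at three places marked (†). A space attached to $H$ is determined by $H$, a cell containing $H$, and two indices at most $k$. Its degree is at most $k$, and its dimension is at most $q+1$.

Apply Lemma 3 to each of these spaces, rescaled to its cell, with $\zeta=L^{-3}$. The exceptional sets cover a fraction at most $3(L+1)^2(k+1)^2L^{-3}<1$ of $I_0$. Fix $t$ outside them, and put
$$D_{d,h}(v)=\max_{l\le d}h^l|v^{(l)}(t)|.$$
For every marked $(d+1)$-dimensional space $V$ attached to a cell $H\ni t$, we then have
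$$\sup_H|P|\lesssim D_{d,|H|}(P),\qquad P\in V.\tag{9}$$

Let $\pi_Hv$ be the Taylor polynomial of $v$ of degree $q$ at $c_H$. For $H\ni t$ and $h=|H|$, Taylor's theorem gives
$$\sup_H|v-\pi_Hv|+D_{q,h}(v-\pi_Hv)\le Ch^s\|v\|_s,\qquad D_{q,h}(v)\le C\big(\sup_H|v|+h^s\|v\|_s\big).\tag{10}$$

From now on all cells contain $t$. Let $I_j$ be the smallest $j$-rich cell, if there is one. Write $\rho_j=|I_j|$, and let $W_j$ be the span of its fixed system. Put $\rho_0=|I_0|$ and $W_0=\{0\}$.

Since $1/|I|\le|\chi|_I\le2/|I|$, the cell with $e_1\le|I|<2e_1$ is 1-rich. So $I_1$ exists and $\rho_1<2e_1$.

**Step 2: properties of $I_j$.** Replacing $v_i$ by $v_i-v_i(t)\chi$ for $i\ge2$ leaves the Gram determinant unchanged. By Lemma 2(a), the new vectors have $|\cdot|_{I_j}\le CL^2$. Hadamard's inequality gives $G_{I_j}\lesssim1/\rho_j$, and (8) yields
$$\rho_j\gtrsim e_j.\tag{11}$$

For a cell $J$ with parent $J'$, put $\Delta_J=m_J-m_{J'}$. Then $\Delta_J(\chi)=0$ and $|\Delta_J(v)|\le3|J|\,|v|_J$.

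Suppose that $|\cdot|_0\lesssim|\cdot|_J$ is a Euclidean norm on a space of dimension at most $k$ that contains $\chi$. Let $G_0$ be its Gram volume. For any basis and any $v\ne0$ in that space,
$$\frac{G_J}{G_0}\gtrsim\frac{|\Delta_J(v)|}{|J|^2\,|\chi|_0\,|v|_0}.\tag{12}$$
Indeed, $|\cdot|_J^2\gtrsim|\cdot|_0^2+a^2+b^2$ for the functionals $a=m_J/|J|$ and $b=\Delta_J/|J|$. In orthonormal coordinates, $\det(\mathrm{Id}+aa^T+bb^T)\ge|a\wedge b|^2$. Evaluating $a\wedge b$ at $(\chi,v)$ proves (12).

Now let $v\in W_j$ with $|v|_{I_j}\le1$, and let $J\subsetneq I_j$. The system for $I_j$ satisfies (7) at $J$, so by minimality it violates (8) there. Applying (12) with $|\cdot|_0=|\cdot|_{I_j}$ gives
$$|\Delta_J(v)|\lesssim\rho_j.\tag{13}$$

Sum (13) down to the smallest cell. Since $|m_{I_j}(v)|\le\rho_j$ and $e_k^2\|v\|_s\le e_k^2M_j\le e_j$, Lemma 2(a) and (11) give $|v(t)|\lesssim\rho_j$.

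Among these $v$, fix one that maximizes $\sup_{I_j}|v|$, and attach to $I_j$ the span of its Taylor polynomial, if nonzero (†). By (9) and (10),
$$D_{q,\rho_j}(v)\lesssim\rho_j+M_j\rho_j^s\qquad\text{for all }v\in W_j\text{ with }|v|_{I_j}\le1.\tag{14}$$

**Step 3: the induction.** Suppose that $I_1\supseteq\cdots\supseteq I_j$ exist and $j<k$. We seek a $(j+1)$-rich cell contained in $I_j$. Put
$$\tau=\tau_{j+1}/\Omega,\qquad M=M_{j+1}/\Omega,\qquad\|v\|_*=\Omega\|v\|_{(j+1)}=\max(\|v\|_\infty/\tau,\ \|v\|_s/M).$$

Suppose first that $\|\cdot\|_*\le|\cdot|_{I_j}$ on some $(j+1)$-dimensional space. Choose $\xi$ in that space with $|\xi|_{I_j}=1$, orthogonal to $W_j$ for $|\cdot|_{I_j}$. Adjoining $v_{j+1}=\xi/M_{j+1}$ divides the Gram volume by $M_{j+1}$, which gives (8). For $v\in W_j$,
$$\|a\xi+v\|_{(j+1)}\le(|a|+|v|_{I_j})/\Omega,$$
which gives (7). So $I_j$ itself is $(j+1)$-rich.

Call $\xi$ *free* if $|\xi|_{I_j}\le1$ and $\|\xi\|_*\le1$. We may now assume that
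$$\text{every }(j+1)\text{-dimensional subspace contains a free }\xi\text{ with }\|\xi\|_*=1.\tag{15}$$
Steps 4 and 5 show that some free $\xi$ then satisfies
$$|\xi(t)|\ge\Omega\rho_j.\tag{16}$$

Grant this for the moment. Telescoping as in Step 2 gives a cell $J\subsetneq I_j$ with $|\Delta_J(\xi)|\gtrsim\Omega\rho_j$. Let $w=a\xi+v$ with $v\in W_j$. Then $|v|_{I_j}\le|w|_J+|a|$, and (13) gives
$$|a|\Omega\rho_j\lesssim|\Delta_J(w)|+|\Delta_J(v)|\lesssim\rho_j(|w|_J+|a|).$$
Hence $|a|\le|w|_J$ and $|v|_{I_j}\le2|w|_J$. In particular $\xi\notin W_j$, and (7) holds at $J$ on $W_j+\mathbb R\xi$ with index $j+1$.

For the norm $|w|_0^2=a^2+|v|_{I_j}^2$, the system $(v_1,\ldots,v_j,\xi/M_{j+1})$ has $G_0\ge e_{j+1}/\rho_j^2$. By (12), $G_J\gtrsim\Omega e_{j+1}/|J|^2$. Thus $J$ is $(j+1)$-rich.

**Step 4: local sizes of free functions.** Define
$$\nu_d(h)=h+\max_{\xi\text{ free}}D_{d,h}(\xi).$$
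Let $h_*$ be a cell length with $Mh_*^s\asymp\tau$. Such a length exists because $e_k^2\le\tau/M\le|I_0|^s$. For $\max(0,j-q)\le i\le j$ and $d=j-i$, we claim that
$$Mh^s\lesssim\nu_d(h)\quad\text{for }h=\min(\rho_i,h_*),\tag{17}$$
$$\nu_q(\rho_i)\lesssim\nu_d(\rho_i)\quad\text{if }\rho_i<h_*.\tag{18}$$

In this step, orthogonality refers to $|\cdot|_{I_i}$. Write a free function as $\xi=u+v$, with $v\in W_i$ and $u\perp W_i$. Then $|v|_{I_i}\le1$, so $\|v\|_*\le1/\Omega$ and $\|u\|_*\le2$. Moreover,
$$D_{q,h}(v)\lesssim h+Mh^s/\Omega.\tag{19}$$
This follows from (14) if $h=\rho_i<h_*$, and from (10) if $h=h_*$.

To prove (17), let $H\subseteq I_i$ be the cell of length $h$. The polynomials $P$ of degree at most $j$ with $P\chi_H\perp W_i$ form a space of dimension at least $d+1$. Attach to $H$ a subspace $V$ of exactly that dimension (†).

By (15), $\chi_HV+W_i$ contains a free $\xi=u+v$ with $\|u\|_*\ge1/2$. The Chebyshev and Markov inequalities for polynomials give $\|u\|_*\lesssim\sup_H|u|/(Mh^s)$. By (9) and (19),
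$$Mh^s\lesssim D_{d,h}(u)\lesssim\nu_d(h)+Mh^s/\Omega.$$
Absorbing the last term proves (17).

To prove (18), let $h=\rho_i$ and $\pi=\pi_{I_i}$. By (10), (17) and (19), every free $\xi=u+v$ satisfies
$$D_{q,h}(\xi-\pi u)\lesssim\nu_d(h),\qquad\text{and hence}\qquad D_{d,h}(\pi u)\lesssim\nu_d(h).\tag{20}$$

Give polynomials the root mean square norm on $I_i$, and consider the symmetric convex set
$$\mathcal K=\{\pi u:u\in\mathcal E,\ u\perp W_i,\ \|u\|_*\le2\}.$$
Let $V$ be spanned by the $d+1$ longest axes of its John ellipsoid, allowing axes of length zero, and attach $V$ to $I_i$ (†). Let $\sigma$ be the shortest of these $d+1$ semi-axes. Then $\mathcal K$ contains the ball of radius $\sigma$ in $V$ and lies within distance $C\sigma$ of $V$.

If $\sigma>0$, lift an orthogonal basis of $V$, with vectors of length $\sigma$, to functions $u_0,\ldots,u_d\perp W_i$ with $\|u_l\|_*\le2$. Apply (15) to the sum of their span and $W_i$. It gives a free $u+v$ with $\|u\|_*\ge1/2$, so $\pi u\in V$ has norm at least $\sig{}ma/C$. By (9) and (20), $\sigma\lesssim\nu_d(h)$.

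For an arbitrary free $\xi=u+v$, the polynomial $\pi u$ is within $C\sigma$ of some $P\in V$. By (20) and (9), $\sup_{I_i}|P|\lesssim\nu_d(h)$. Another use of (20) gives $D_{q,h}(\xi)\lesssim\nu_d(h)$, which proves (18).

**Step 5: proof of (16).** Let $i\in\{0,\ldots,j\}$ be the largest index such that $\rho_i\ge h_*$ or $i\le j-q$. Put $d=j-i\le q$ and $h=\min(\rho_i,h_*)$. It suffices to show that $\nu_0(\rho_j)\gtrsim\Omega^2\rho_j$.

If $d=0$, then $h=h_*$, and (17) gives $\nu_0(\rho_j)\gtrsim\tau\ge2\Omega^2e_1\ge\Omega^2\rho_j$.

Let $d\ge1$. For $1\le l\le q$ and $h''\le h'$, we have $\nu_l(h'')\ge(h''/h')^l\nu_l(h')$. Alternate this inequality with (18), and finish with (17):
$$\nu_0(\rho_j)\gtrsim\frac{\rho_j}{\rho_{j-1}}\Big(\frac{\rho_{j-1}}{\rho_{j-2}}\Big)^2\cdots\Big(\frac{\rho_{i+1}}h\Big)^d\nu_d(h)\gtrsim Mh^{s-d}\rho_{i+1}\cdots\rho_j.$$
By (11),
$$\nu_0(\rho_j)/\rho_j\gtrsim Mh^{s-d}e_{j-1}\cdots e_{j-d+1}.$$

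Divide the logarithm of the right side by $\log(1/e_j)$. If $h=h_*$, the result is
$$\frac ds(\kappa-1)-\sum_{l=1}^{d-1}\kappa^{-l}+o(1).$$
Otherwise $d=q$ and $h\gtrsim e_{j-q}$, and the result is at least
$$\kappa-1-\sum_{l=1}^{q-1}\kappa^{-l}-(s-q)\kappa^{-q}+o(1).$$
Since $\kappa>\kappa_s$, equation (2) shows that both expressions are bounded below by a positive constant, uniformly in $j$. Every fixed positive power of $1/e_j$ eventually exceeds $\Omega^2$, so (16) follows.

The induction reaches $j=k$, and hence $N\ge k$. Letting $\alpha\downarrow0$ and $\kappa\downarrow\kappa_s$ completes the proof of Theorem 1.

**Conclusion 1.** Under (C1)–(C2), no bounded number of auxiliary parameters gives validity at all tolerances. This holds even for normal covariates and a known direction $\gamma_0$.

**Conclusion 2.** For $s=3$, a population excess risk of $n^{-4/5}$ requires $\{1/\log\kappa_3+o(1)\}\log\log n$ parameters. That many suffice without knowledge of $f$.

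We make no claim about the sampling error or the numerical conditioning of the surrogate in Section 3. For $s>3$, we leave open the constant when $f$ is unknown.

## Supplementary Material

### Proof of Lemma 1

Let $\mu$ be a smooth probability density supported inside the parameter box. For small $\alpha>0$, put
$$\tilde\varphi_j(\theta)=\int\varphi_j((1-\alpha)\theta+\alpha u)\mu(u)\,du+\alpha|\theta_j|^2.$$
This function depends only on $\theta_0,\ldots,\theta_j$ and differs from $\varphi_j$ by $O(\alpha)$. For fixed $\alpha$, its second derivatives are bounded uniformly in the data. Its Hessian in $\theta_j$ is at least $2\alpha\,\mathrm{Id}$.

Take $\varphi=\sum_j\lambda^j\tilde\varphi_j$, and multiply the $j$th block row and column of its Hessian by $\lambda^{-j/2}$. The result is a block diagonal matrix, at least $2\alpha\,\mathrm{Id}$, plus $O(\lambda^{1/2})$. Thus $\varphi$ is convex when $\lambda$ is small enough in terms of $\alpha$.

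At a minimizer of $E\varphi$, varying $\theta_j$ alone shows that it minimizes $E\varphi_j$ up to $O(\alpha+\lambda)$. Strong convexity and the Lipschitz condition give
$$|\theta_j-\theta_j^*|^2\le C\Big(\alpha+\lambda+\sum_{i<j}|\theta_i-\theta_i^*|\Big).$$
The lemma follows by induction on $j$. ∎

### Proof of Lemma 2

Fix a continuous increasing function $\eta_*$ with limits $\pm1$ and with $\eta_*(x)=x/4$ on $[-3,3]$. For $\xi\in\mathcal E$ with $\|\xi\|_s\le1/16$, the regression function $(\eta_*+\xi)(\gamma_0^TZ)$ defines a distribution in $\mathcal P$. Let $F_\xi(\theta)$ be its surrogate risk.

This risk is affine in $\xi$, which defines it for all $\xi\in\mathcal E$. It is convex in $\theta$ whenever $\|\xi\|_\infty\le1/2$, because the label probabilities then remain in $[0,1]$.

The function $U(\xi)=-\inf_\theta F_\xi(\theta)$ is convex and lower semicontinuous, and it is finite for $\|\xi\|_s\le1/16$. For $\|\xi\|_s\le1/32$, define
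$$Q_\xi(v)=U(\xi+v)+U(\xi-v)-2U(\xi),\qquad S(\xi,\lambda)=\{v:Q_\xi(v)\le\lambda\}.$$
These closed symmetric convex sets are slices of the regions introduced by Macbeath (1952). They are neighborhoods of 0 for $\lambda>0$, and $Q_\xi(av)\le aQ_\xi(v)$ for $0<a\le1$. Also, $Q_\xi(v)=0$ exactly when $F_{\xi+v}$ and $F_{\xi-v}$ have a common minimizer.

*Moving the center.* Let $\lambda>0$ and $u/\zeta\in S(\xi,\lambda)$, where $0<\zeta\le1/2$ and $\|\xi+u\|_s\le1/32$. Then
$$(1+4\zeta)^{-1}S(\xi,\lambda)\subseteq S(\xi+u,\lambda)\subseteq(1+4\zeta)S(\xi,\lambda).\tag{21}$$

To see this, subtract from $U$ a supporting affine function at $\xi$, so that $U\ge0=U(\xi)$. For $v\in S(\xi,\lambda)$, the identity
$$u\pm(1-\zeta)v=\zeta(u/\zeta)+(1-\zeta)(\pm v)$$
gives $Q_{\xi+u}((1-\zeta)v)\le(1+\zeta)\lambda$. For $v\in S(\xi+u,\lambda)$, we have $U(\xi+u+v)+U(\xi+u-v)\le(1+2\zeta)\lambda$. The identity
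$$\frac{\pm v}{1+\zeta}=\frac{(u\pm v)+\zeta(-u/\zeta)}{1+\zeta}$$
then gives $Q_\xi(v/(1+\zeta))\le(1+4\zeta)\lambda/(1+\zeta)$. Rescaling proves (21).

*Choosing centers and levels.* For each cell we construct $\xi_I$ and $\lambda_I>0$ such that $\|\xi_I\|_s\le1/32$, $(\eta_*+\xi_I)(c_I)=0$ and $a_I(\lambda_I)=L|I|$, where
$$a_I(\lambda)=\max\{v(c_I):v\in S(\xi_I,\lambda),\ \|v\|_s\le1/32\}.$$
The function $a_I$ is nondecreasing. It is continuous for $\lambda>0$ by rescaling, and at 0 by compactness.

Validity implies $a_I(0)<L|I|$. Otherwise some $v$ with $\|v\|_s\le1/32$ and $Q_{\xi_I}(v)=0$ has $v\ge(L-1)|I|$ on $I$. The regression functions $\eta_*+\xi_I\pm v$ then define members of $\mathcal P$ with a common minimizer. On $I$ they have opposite signs and absolute values at least $|I|$. The two excess risks of the corresponding rule sum to at least
$$|I|\,P(\gamma_0^TZ\in I)\ge4^{-L}L^{-6}/C>2\epsilon,$$
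a contradiction.

Start with $\xi_{I_0}=0$. A multiple of $\chi$ shows that $a_{I_0}(\lambda)\ge L|I_0|$ for large $\lambda$, so $\lambda_{I_0}$ exists.

Given $\xi_I$ and $\lambda_I$, let $v$ attain $a_I(\lambda_I)$, and let $J$ be a half of $I$. We have $v(c_J)\ge(L-1)|I|$ and $|(\eta_*+\xi_I)(c_J)|\le|I|/8$. Hence $\xi_J=\xi_I+av$ places the zero at $c_J$ for some $|a|\le1/L$. There are at most $L$ such moves, so $\|\xi_J\|_s\le1/32$. By (21),
$$a_J(\lambda_I)\ge(L-1)|I|/(1+4/L)\ge L|J|.$$
We may therefore choose $\lambda_J\le\lambda_I$.

*Proof of (a).* Let $\|\cdot\|_{S_I}$ be the gauge of $S_I=S(\xi_I,\lambda_I)$. By construction,
$$|v(c_I)|\le L|I|\,(32\|v\|_s+\|v\|_{S_I}).$$
The Hahn–Banach theorem gives a linear functional $m_I$ with
$$|m_I(v)|\le L|I|\,\|v\|_{S_I},\qquad|m_I(v)-v(c_I)|\le32L|I|\,\|v\|_s.$$
Dividing it by $m_I(\chi)=1+O(L|I|)$ gives (a), and changes the first bound by a factor of at most 2.

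*Proof of (b).* The argument is a quantitative form of the flat argument cited in Section 1. Take an Auerbach basis $b_0,\ldots,b_N$ of the subspace. Thus $\|b_i\|_\infty=1$ and $\|\sum c_ib_i\|_\infty\ge\max|c_i|$.

The function $F_{\xi_I}$ is the average of the convex functions $F_i^\pm=F_{\xi_I\pm b_i/4}$, which share the domain $\Theta$. We use the sum rule for subdifferentials of proper convex functions whose domains have a common relative interior point (Rockafellar, 1970, Theorem 23.8). At a minimizer $\theta$ of $F_{\xi_I}$, it gives subgradients $y_i^\pm\in\mathbb R^N$ of $F_i^\pm$ that sum to zero.

Choose $c_0,\ldots,c_N$ with $\sum c_i(y_i^+-y_i^-)=0$ and $\max|c_i|=1/\{4(N+1)\}$. For $v=\sum c_ib_i$,
$$F_{\xi_I+v}=\sum_{i,\pm}\Big\{\frac1{2(N+1)}\pm2c_i\Big\}F_i^\pm.$$
The weights are nonnegative, and the corresponding combination of subgradients is zero. So $\theta$ minimizes $F_{\xi_I+v}$, and likewise $F_{\xi_I-v}$. Hence $v\in S_I$.

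By (21), $v\in(1+4/L)^LS_J\subseteq e^4S_J$ for every $J\supseteq I$. Therefore $|m_J(v)|\le CL|J|$ for all such $J$, while $\|v\|_\infty\ge1/\{4(N+1)\}$. This proves (b). ∎

### Proof of Lemma 3

Take a basis $P_0,\ldots,P_d$ of $V$. Let $w_l$ be the Wronskian of $P_0,\ldots,P_l$, and let $w_{-1}=1$. Each $w_l$ is a nonzero polynomial of degree at most $(d+1)D$. Put $u_l=w_l'/w_l-w_{l-1}'/w_{l-1}$. The classical factorization of the Wronskian operator (Pólya, 1922) states that
$$(\partial-u_d)\cdots(\partial-u_0)P=0,\qquad P\in V.$$

Discard the points within $r=\zeta/(CD)$ of a complex zero of some $w_l$. They have measure at most $\zeta$.

Within $r/2$ of a remaining point $t$, the derivatives of the $u_l$ satisfy $|u_l^{(m)}|\le CDr^{-m-1}$ for $m\le d$. There, every $P\in V$ solves a monic linear differential equation of order $d+1$ with coefficients bounded by $B=(CD/\zeta)^C$, where we may take $B\ge2/r$. Gronwall's inequality gives
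$$|P|\le C\max_{l\le d}|P^{(l)}(t)|\quad\text{on }[t-1/B,\ t+1/B].$$
Extrapolating a polynomial of degree $D$ from this interval to $[0,1]$ costs a factor of at most $(CB)^D$. ∎
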